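\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\sI}{\mathcal{I}}
\newcommand{\sN}{\mathcal{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kurt}{kurt}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Gurau's spectral density first fails in dimension two for orders three and four, and in dimension $\Theta(p^2)$ for order $p$}
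\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Jerdee, Kunisky, and Moore (2026) found a real symmetric tensor of order $3$ and dimension $27$ for which the coefficients of Gurau's resolvent trace are not the moments of a probability measure.
We study the least dimension in which this can happen.
For orders $3$ and $4$ it is exactly $2$; one counterexample is the $2\times2\times2$ tensor with $T_{1,1,1}=0$ and all other entries equal to $1$.
For general order $p$ it is $\Theta(p^2)$: in dimension at most $cp^2$ \emph{every} tensor gives a moment sequence, while the fourth coefficient can first be negative in dimension $(2/\log 3+o(1))p^2$ as $p\to\infty$.
The stronger property that the resolvent trace is itself the Stieltjes transform of a probability measure first fails in dimension $2$ for every $p\geq3$.
The two properties are equivalent for orders $3$ and $4$, but not for large orders.
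\end{abstract}

\section{Introduction}

The empirical eigenvalue distribution of a real symmetric $N\times N$ matrix $M$ can be read off from the function $\frac1N\Tr(zI_N-M)^{-1}$ in two ways.
This function is its Stieltjes transform, and the coefficients $\frac1N\Tr(M^k)$ of the expansion at infinity are its moments.

Gurau \cite{Gur20} extended this function to the space $\Sym^p(\RR^N)$ of real symmetric tensors of order $p$ and dimension $N$.
His resolvent trace $R_T$, whose definition we recall in Section~\ref{sec:background}, has an asymptotic expansion
\[ R_T(z)\sim\sum_{k\geq0}z^{-k-1}\frac1N\sI_k(T), \]
where $\sI_k$ is an orthogonally invariant polynomial of degree $k$ and $\sI_0=N$.
Each description of the eigenvalue distribution suggests a property that a tensor $T$ might have:
\begin{align}
&\text{some probability measure $\gamma$ on $\RR$ has }\int x^k\,d\gamma(x)=\frac1N\sI_k(T)\text{ for all }k\geq0; \tag{M}\label{M}\\
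&\text{some probability measure $\gamma$ on $\RR$ has }\int\frac{d\gamma(x)}{z-x}=R_T(z)\text{ for all }z\in\CC\setminus\RR. \tag{S}\label{S}
\end{align}
Property \eqref{S} implies \eqref{M}.
Following \cite{JKM26}, we call a measure as in \eqref{M} a \emph{Gurau spectral density} of $T$.

For Gaussian tensors, the expectations of $\frac1N\sI_k(T)$ converge as $N\to\infty$ to the moments of a generalized semicircle law \cite{Gur20}.
Bonnin \cite{Bon26} extended this to tensors with independent entries and asked whether individual tensors satisfy \eqref{S}; see also \cite{Bon24} for a related free convolution.
Jerdee, Kunisky, and Moore \cite[Theorem 1.1]{JKM26} answered in the negative with a tensor $T\in\Sym^3(\RR^{27})$ having $\sI_4(T)<0$.
Their construction spends $26$ of its coordinates on imitating a constant through the law of large numbers, and so says nothing about small dimensions.

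Our goal is to find the dimension in which the failure begins.
At the two lowest tensorial orders we determine it exactly.

\begin{theorem}\label{thm:low}
Let $p\in\{3,4\}$.
If $N=1$, every $T\in\Sym^p(\RR^N)$ satisfies \eqref{M}.
If $N\geq2$, then \eqref{M} fails on a nonempty open subset of $\Sym^p(\RR^N)$.
It fails, for example, for the tensor $T\in\Sym^3(\RR^2)$ with $T_{1,1,1}=0$ and all seven other entries equal to $1$.
\end{theorem}

One might expect counterexamples to be only easier to find at higher orders.
In fact the dimension they require grows quadratically.

\begin{theorem}\label{thm:high}
There are absolute constants $c,C>0$ such that the following hold for $p\geq3$.
\begin{enumerate}[label=(\alph*)]
\item If $N\leq cp^2$, then every $T\in\Sym^p(\RR^N)$ satisfies \eqref{M}.
\item If $N\geq Cp^2$, then some $T\in\Sym^p(\RR^N)$ has $\sI_4(T)<0$, and hence violates \eqref{M}.
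\item As $p\to\infty$, the least $N$ for which some $T\in\Sym^p(\RR^N)$ has $\sI_4(T)<0$ is $(\frac{2}{\log3}+o(1))p^2$.
\end{enumerate}
\end{theorem}

Part (a) constrains all of the $\sI_k(T)$ at once, and it is where most of our work lies.
Its proof exploits the indeterminacy of the moment problem, which allows the negative part of a signed representing measure to be absorbed by a heavy positive tail.
There is no such freedom in \eqref{S}, and its threshold does not depend on the order.

\begin{theorem}\label{thm:stieltjes}
Let $p\geq3$.
\begin{enumerate}[label=(\alph*)]
\item If $N=1$, every $T\in\Sym^p(\RR^N)$ satisfies \eqref{S}. If $N\geq2$, then \eqref{S} fails on a nonempty open subset of $\Sym^p(\RR^N)$.
\item If $N\geq Cp^2$, for an absolute constant $C$, then $R_T$ has a pole in $\CC\setminus\RR$ for some $T\in\Sym^p(\RR^N)$.
\end{enumerate}
\end{theorem}

Properties \eqref{M} and \eqref{S} are informally identified in \cite{JKM26}.
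We prove that they are equivalent for $p\in\{3,4\}$ (Proposition~\ref{prop:equiv}), which is how we deduce Theorem~\ref{thm:low} from Theorem~\ref{thm:stieltjes}.
For large $p$, Theorems~\ref{thm:high}(a) and \ref{thm:stieltjes}(a) show that they differ already when $N=2$.

\begin{remark}
It is suggested in \cite[Remark 1.2]{JKM26} that $\gamma$ might be allowed to be a signed measure.
This always restores \eqref{M}.
By Theorem~\ref{thm:stieltjes}(b) it does not always restore \eqref{S}, since the Stieltjes transform of a signed measure is holomorphic off the real line.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm:low} does not identify the first Hankel matrix of the $\sI_k(T)$ that fails to be positive semidefinite, and we do not claim that $\sI_4(T)<0$ in those examples.
We make no effort to optimize $c$, and we leave open the exact threshold for \eqref{M} at each $p\geq5$.
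\end{remark}

\section{Background}\label{sec:background}

Throughout, $p\geq3$ and $g\sim\sN(0,I_N)$, and $\HH$ is the open upper half-plane.
We work in the variable $t=1/z$ and write
\[ a:=\frac N2,\qquad m:=\frac p2,\qquad b_0:=\frac Np,\qquad Y:=\frac1p\langle T,g^{\otimes p}\rangle. \]
Properties \eqref{M} and \eqref{S} are unchanged when $T$ is multiplied by a nonzero real number, and both hold for $T=0$.

\subsection{Gurau's resolvent trace}

For imaginary $t$, let $Z(t):=\EE e^{tY}$.
Gurau's definition, followed by Gaussian integration by parts, reads
\begin{equation}\label{eq:RW}
R_T(1/t):=\frac{t\,\EE[\|g\|^2e^{tY}]}{NZ(t)}=t\left(1+\frac{W(t)}{b_0}\right),\qquad\text{where }W(t):=\frac{tZ'(t)}{Z(t)}.
\end{equation}
The formal Taylor series of $W$ at $0$ is $\sum_{k\geq1}b_kt^k$, with
\begin{equation}\label{eq:bk}
b_k=\frac{\kappa_k(Y)}{(k-1)!}=\frac1p\,\sI_k(T),
\end{equation}
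where $\kappa_k$ is the $k$th cumulant \cite[Proposition 2.8]{JKM26}.
Let $L$ be the linear functional on $\RR[x]$ with $L(x^k)=b_k$ for $k\geq0$.
By Hamburger's theorem \cite[Chapter 2]{Akh65}, \eqref{M} holds if and only if $L(P^2)\geq0$ for all $P\in\RR[x]$.

\subsection{Polar coordinates and analytic continuation}

As in \cite{Gur20}, we continue $Z$ by rotating a contour.
Let $\xi:=\|g\|^2/2$, a gamma variable of shape $a$, and let $\theta:=g/\|g\|$.
Then
\[ Y=X\xi^m,\qquad X:=\frac{2^m}{p}\langle T,\theta^{\otimes p}\rangle, \]
and $X$ is bounded and independent of $\xi$.
With $\omega:=e^{i\pi/p}$, so that $\omega^m=i$, define
\begin{equation}\label{eq:Phi}
d\mu(u):=\frac{\omega^au^{a-1}e^{-\omega u}}{\Gamma(a)}\,du,\qquad\Phi(t):=\int_0^\infty e^{itu^m}d\mu(u)\quad\text{for }t\in\overline\HH.
\end{equation}
If $t\in\overline\HH$ and $\Re t\leq0$, rotating the ray $\RR_+$ to $\omega\RR_+$ in the gamma integral shows that $\Phi(t)=\EE e^{t\xi^m}$.
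In particular, $\Phi$ is real on $(-\infty,0]$.

Let $\Phi_x(t):=\Phi(xt)$ for $x\geq0$ and $\Phi_x(t):=\overline{\Phi(x\bar t)}$ for $x<0$.
Then
\begin{equation}\label{eq:Z}
Z(t)=\EE\,\Phi_X(t)
\end{equation}
extends $Z$ from $i\RR_+$ to a function holomorphic on $\HH$ and smooth on $\overline\HH$, with
\begin{equation}\label{eq:derivs}
\sup_{\overline\HH}|Z^{(n)}|\leq\|X\|_\infty^n\frac{\Gamma(a+mn)}{\Gamma(a)\cos(\pi/p)^{a+mn}}.
\end{equation}
By \eqref{eq:RW} and complex conjugation, $R_T$ is meromorphic on $\CC\setminus\RR$, and each zero of $Z$ in $\HH$ gives a pole.
Property \eqref{S} says that, for some probability measure $\gamma$,
\begin{equation}\label{eq:Wgamma}
W(t)=W_\gamma(t):=b_0\int\frac{tx}{1-tx}\,d\gamma(x)\quad\text{for all }t\in\HH.
\end{equation}

\subsection{Comparing the two properties}

The converse direction below is the classical uniqueness argument of Watson and Nevanlinna for Borel summable series; see \cite{Sok80}.

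\begin{proposition}\label{prop:equiv}
Property \eqref{S} implies \eqref{M}. If $p\in\{3,4\}$, then \eqref{M} implies \eqref{S}.
\end{proposition}

\begin{proof}
If the Stieltjes transform of a positive measure has an asymptotic expansion $\sum_ks_kz^{-k-1}$ with real coefficients along the imaginary axis, then the $s_k$ are its moments \cite[Theorem 3.2.1]{Akh65}.
This gives the first claim.

Now let $m\leq2$, and let $\gamma$ be as in \eqref{M}.
Let $\Omega:=\{t:\Im(1/t)\leq-1\}\subset\HH$.
Say that a function $F$ has \emph{strong expansion} $\sum_kc_kt^k$ if, for some $A$,
\[ \Big|F(t)-\sum_{k<n}c_kt^k\Big|\leq A^{n+1}n!\,|t|^n\quad\text{for all }n\geq0\text{ and }t\in\Omega. \]
Strong expansions may be added and multiplied, since $k!(n-k)!\leq n!$.
As $m\leq2$, the right side of \eqref{eq:derivs} is at most $A^{n+1}n!^2$ for some $A$.
By Taylor's theorem, the Taylor series of $Z$ and $tZ'$ are therefore strong expansions.

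Write the series of $Z$ as $\sum_nz_nt^n$, with $|z_n|\leq A^nn!$.
The identity $nz_n=\sum_{k=1}^nb_kz_{n-k}$ gives $|b_n|\leq(4A)^nn!$ for $n\geq1$ by induction.
By Cauchy--Schwarz, $\int|x|^nd\gamma\leq A_1^{n+1}n!$ for some $A_1$.
For $n\geq1$,
\[ W_\gamma(t)-\sum_{1\leq k<n}b_kt^k=b_nt^n+b_0\int\frac{(tx)^{n+1}}{1-tx}\,d\gamma(x), \]
and $|1-tx|\geq|t|$ on $\Omega$.
So $W_\gamma$ has strong expansion $\sum_{k\geq1}b_kt^k$.

It follows that $F:=tZ'-W_\gamma Z$ has strong expansion $0$.
Optimizing over $n$ gives $|F(1/z)|\leq A_2e^{-|z|/A_2}$ on the half-plane $\Im z\leq-1$, for some $A_2$.
A nonzero bounded holomorphic function on this half-plane would have $\int\log|F(1/(x-i))|(1+x^2)^{-1}dx>-\infty$.
Hence $F=0$ on $\Omega$, and so on $\HH$, which is \eqref{eq:Wgamma}.
\end{proof}

\subsection{Dimension one}

We use a theorem of Bondesson \cite[Chapter 5]{Bond92}: a product $V$ of finitely many independent gamma variables is a generalized gamma convolution.
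That is, for some $d\geq0$ and some positive measure $U$ on $(0,\infty)$,
\begin{equation}\label{eq:ggc}
\EE e^{-\lambda V}=\exp\left(-d\lambda-\int\log(1+\lambda x)\,dU(x)\right)\quad\text{for }\Re\lambda\geq0.
\end{equation}

\begin{proposition}\label{prop:one}
If $N=1$, then every $T$ satisfies \eqref{S}.
\end{proposition}

\begin{proof}
Suppose that one factor of $V$ has shape $\beta$ strictly smaller than the shapes of the others, and let $V'$ be the product of the others.
Then $\EE e^{-\lambda V}=\EE(1+\lambda V')^{-\beta}\sim\lambda^{-\beta}\EE(V')^{-\beta}$ as $\lambda\to\infty$, and the last expectation is finite.
So in \eqref{eq:ggc} we have $d=0$, and $U$ has total mass $\beta$.

Here $\xi$ has shape $1/2$.
By Gauss's multiplication formula applied to Mellin transforms, for each integer $n\geq1$ the variable $(\xi/n)^n$ is distributed as a product of independent gamma variables of shapes $\frac{2j+1}{2n}$, $0\leq j<n$.

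If $p$ is even, take $n=p/2$.
After rescaling $T$, $Y$ has the law of a product $V$ with $\beta=1/p$, and \eqref{eq:Wgamma} holds with $\gamma=pU$.
If $p$ is odd, take $n=p$ to factor $Y^2$.
One of the shapes is $1/2$, and $Y$ is symmetric.
So after rescaling $Y$ has the law of $g\sqrt{2V}$, where $V$ is independent of $g$ and has $\beta=1/(2p)$.
Then $Z(is)=\EE e^{-s^2V}$, and \eqref{eq:Wgamma} holds with $\gamma=p\int(\delta_{\sqrt x}+\delta_{-\sqrt x})\,dU(x)$.
\end{proof}

\section{Counterexamples in dimension two: Proofs of Theorems~\ref{thm:stieltjes}(a) and~\ref{thm:low}}

The counterexample of \cite{JKM26} is detected by the behavior of $Z(is)$ near $s=0$.
Ours are detected at large $s$.
If \eqref{S} holds, then $Z$ has no zeros in $\HH$, and by \eqref{eq:Wgamma}
\[ \frac{d\log|Z(is)|}{d\log s}=\Re W(is)=-b_0\int\frac{s^2x^2}{1+s^2x^2}\,d\gamma(x) \]
is nonincreasing in $s>0$.
Thus \eqref{S} implies
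\begin{equation}\label{eq:concave}
|Z(i\lambda s)|\,|Z(is/\lambda)|\leq|Z(is)|^2\quad\text{for all }s,\lambda>0.
\end{equation}
For a tensor of rank one, $|Z(is)|$ is asymptotically a power of $s$, so \eqref{eq:concave} is nearly tight.
We violate it by a small perturbation of such a tensor.

\begin{proof}[Proof of Theorem~\ref{thm:stieltjes}(a)]
The case $N=1$ is Proposition~\ref{prop:one}.
For $N\geq2$ and $\eta>0$, take the tensor with
\[ Y=g_1^p-\eta^2g_1^{p-2}g_2^2. \]
For $\eps>0$ and $w\geq0$, let $A_\eps(w):=\int_\RR e^{-\eps y^2}e^{i(y^p-wy^{p-2})}dy$.
For $\ell>0$, the substitution $g_1=\eta y/\ell$ gives
\begin{equation}\label{eq:scaling}
Z\big(i(\ell/\eta)^p\big)=\frac{\eta}{\ell\sqrt{2\pi}}\,\EE A_{\eta^2/(2\ell^2)}(\ell^2g_2^2).
\end{equation}

The phase $y^p-wy^{p-2}$ has $p$th derivative $p!$.
By van der Corput's lemma \cite[Chapter VIII, Proposition 2]{Ste93}, the integral of $e^{i(y^p-wy^{p-2})}$ over any bounded interval is at most a constant $C_p$ in modulus.
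Since $e^{-\eps y^2}$ is an average of indicators of intervals, $|A_\eps(w)|\leq C_p$.

Let $\zeta:=e^{i\pi/(2p)}$, and rotate the half-line $y>0$ to $\zeta\RR_+$.
This is allowed because, in the intervening sector, $e^{-\eps y^2}$ decays and $|e^{i(y^p-wy^{p-2})}|\leq1$ once $|y|^2\geq w$.
As $\eps\to0$, the integral over this half-line therefore tends to the entire function
\[ B(w):=\zeta\int_0^\infty\exp\big(-r^p+w\zeta^{-2}r^{p-2}\big)\,dr,\qquad B(0)=\frac{\zeta\,\Gamma(1/p)}p,\quad B'(0)=\frac{\Gamma(1-1/p)}{\zeta p}. \]
Hence $A_\eps(w)\to A(w)$, where $A=2B$ for even $p$ and $A=2\Re B$ for odd $p$.
In particular $A(0)\neq0$, and
\[ \beta:=\Re\frac{A'(0)}{A(0)}=\frac{\Gamma(1-1/p)}{\Gamma(1/p)}\cdot\begin{cases}\cos(\pi/p)&\text{if $p$ is even,}\\1&\text{if $p$ is odd}\end{cases} \]
is positive.
(It would vanish in the matrix case $p=2$.)

Let $J(\ell):=\EE A(\ell^2g_2^2)$.
As $A$ is smooth and bounded on $[0,\infty)$, we have $|A(w)-A(0)|=O(w)$ there.
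Dominated convergence gives $J(\ell)=A(0)+\ell^2A'(0)+o(\ell^2)$ as $\ell\to0$, so
\[ \log\frac{|J(2\ell)|\,|J(\ell/2)|}{|J(\ell)|^2}=\frac94\beta\ell^2+o(\ell^2). \]
Fix $\ell$ for which this is positive, and take $s=(\ell/\eta)^p$ and $\lambda=2^p$.
By \eqref{eq:scaling} and bounded convergence, the ratio of the left side of \eqref{eq:concave} to the right side tends to $|J(2\ell)||J(\ell/2)|/|J(\ell)|^2>1$ as $\eta\to0$.
So \eqref{eq:concave} fails for small $\eta$.
For fixed $s$ and $\lambda$, its failure is an open condition on $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
The first two claims follow from Theorem~\ref{thm:stieltjes}(a) and Proposition~\ref{prop:equiv}.

The explicit tensor has $Y=(u^3+v^3)/3$, where $u=g_1+g_2$ and $v=-g_1$.
Since $\|g\|^2=u^2+2uv+2v^2$, rescaling gives $Z(is)=\frac{\eps}{2\pi}K(\eps)$ with $\eps=s^{-2/3}$ and
\[ K(\eps):=\iint\exp\Big(\frac i3(u^3+v^3)-\eps\Big(\frac{u^2}2+uv+v^2\Big)\Big)\,du\,dv. \]
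Deform the two lines of integration, one after the other, to the contour formed by the rays of arguments $5\pi/6$ and $\pi/6$.
There the cubic term dominates, so $K$ extends to an entire function.
On this contour, the integrals of $1$, $u$, and $u^2$ against $e^{iu^3/3}du$ are $2\pi\Ai(0)$, $-2\pi i\Ai'(0)$, and $0$, where $\Ai$ is the Airy function.
Thus $\beta:=K'(0)/K(0)=\Ai'(0)^2/\Ai(0)^2>0$, and
\[ \log|Z(is)|=\mathrm{const}-\tfrac23\log s+\beta s^{-2/3}+o(s^{-2/3})\quad\text{as }s\to\infty. \]
This violates \eqref{eq:concave} for $\lambda=8$ and large $s$.
So \eqref{S} fails, and by Proposition~\ref{prop:equiv} so does \eqref{M}.
\end{proof}

\section{Existence below the threshold: Proof of Theorem~\ref{thm:high}(a)}

The relevant parameter is
\[ \sigma:=\frac m{\sqrt a}=\frac p{\sqrt{2N}}, \]
which is the scale of the fluctuations of $\log\xi^m$.
We must show that \eqref{M} holds whenever $\sigma$ exceeds an absolute constant.
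Throughout this section $\sigma\geq10^4$.
Since $a\geq1/2$, also $m\geq\sigma/\sqrt2$.

We will write $L$ as the integral against a positive measure plus an error involving only the values of a polynomial on a disc.
The measure has so heavy a tail that it dominates the error.
We first estimate $\Phi$, then prove the required inequality for polynomials.

\subsection{Estimates on the radial integral}

For real $t$ let $h(t):=\Im\Phi(t)$.
For $y\geq1$ let
\[ t(y):=\frac y\sigma(a+\sqrt a\,y)^{-m},\qquad\tau:=t(100). \]
For such $y$ we have
\begin{equation}\label{eq:steep}
\frac{my}{\sqrt a+y}\geq\frac m{\sqrt a+1}\geq\frac\sigma3,\qquad\text{and so}\qquad-\frac{d\log t(y)}{d\log y}\geq\frac\sigma3-1\geq\frac\sigma4.
\end{equation}

\begin{lemma}\label{lem:global}
For $t\in\overline\HH$ we have $|\Phi(t)|\leq2$ and $|t\Phi'(t)|\leq4/\sigma$.
If also $|t|\leq\tau$, then $|\Phi(t)-1|\leq1/10$.
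\end{lemma}

\begin{proof}
The measure $|\mu|$ is $\cos(\pi/p)^{-a}$ times the law of $\xi/\cos(\pi/p)$.
Its mass is at most $e^{a\pi^2/p^2}=e^{\pi^2/(4\sigma^2)}\leq2$, which gives the first bound.
Moreover,
\begin{equation}\label{eq:spread}
\int|\omega u-a|\,d|\mu|(u)\leq2\,\EE\big|\xi-a+i\xi\tan(\pi/p)\big|\leq2\big(\sqrt a+a\tan(\pi/p)\big)\leq4\sqrt a.
\end{equation}
Integration by parts in \eqref{eq:Phi} gives $t\Phi'(t)=\frac1m\int e^{itu^m}(\omega u-a)\,d\mu(u)$, and the second bound follows.

If $|t|\leq\tau$ and $u\leq a+100\sqrt a$, then $|e^{itu^m}-1|\leq100/\sigma$.
By \eqref{eq:spread} and $|\omega u-a|\geq|u-a|$, the remaining $u$ have $|\mu|$-measure at most $4/100$.
As $\int d\mu=1$, we get $|\Phi(t)-1|\leq200/\sigma+8/100\leq1/10$.
\end{proof}

Next we remove the oscillation from $h$ by integrating along a path of steepest descent, as in Zolotarev's formula for stable densities \cite{Zol86}.

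\begin{lemma}\label{lem:tail}
If $y\geq1$ and $t=t(y)$, then
\[ th'(t)\geq\frac y\sigma h(t)\qquad\text{and}\qquad\frac1{2\sigma}e^{-2y^2}\leq h(t)\leq\frac\pi\sigma e^{-y/4}. \]
\end{lemma}

\begin{proof}
Let $\Delta:=\sqrt a\,y$ and $\rho:=a+\Delta$.
Then $mt\rho^m=\Delta$, and $m\Delta/\rho\geq4$ by \eqref{eq:steep}.
With $S(u):=a\log u-u+tu^m$, formula \eqref{eq:Phi} and the integration by parts above become
\begin{equation}\label{eq:contour}
\Gamma(a)\Phi(t)=\int_{\omega\RR_+}e^{S(u)}\frac{du}u,\qquad m\Gamma(a)\,t\Phi'(t)=\int_{\omega\RR_+}(u-a)e^{S(u)}\frac{du}u.
\end{equation}

\emph{The path.}
Write $\sinc\phi=\sin\phi/\phi$.
For $0\leq\phi<\pi/m$ we have $\Im S(re^{i\phi})=\phi F(r,\phi)$, where
\[ F(r,\phi):=a-r\sinc\phi+\Delta(r/\rho)^m\sinc(m\phi). \]
As a function of $r$, this is strictly convex and tends to $+\infty$.
Since $\log\sinc$ is strictly concave on $[0,\pi)$ and vanishes at $0$, we have $\sinc(m\phi)<(\sinc\phi)^m$ for $\phi>0$.
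Hence $F(\rho/\sinc\phi,\phi)<0$ for $\phi>0$.
Also $F(\rho,0)=0$ and $\partial_rF(\rho,0)=m\Delta/\rho-1>0$.
So the largest zero $r(\phi)$ of $F(\cdot,\phi)$ is simple and depends smoothly on $\phi\in[0,\pi/m)$, with
\begin{equation}\label{eq:rphi}
r(0)=\rho,\qquad r(\phi)\sin\phi\geq\rho\phi.
\end{equation}
The equation $F=0$ now gives $(r(\phi)/\rho)^m\sinc(m\phi)\geq1$, so $r(\phi)\to\infty$ as $\phi\to\pi/m$.

On the curve $u=r(\phi)e^{i\phi}$, the function $E(\phi):=e^{S(u)}$ is real and positive.
For $\phi>0$ we have $S'(u)\neq0$ because $\partial_rF>0$, and hence $E'(\phi)\neq0$.
In the sector $\frac\pi{2m}\leq\arg u\leq\frac\pi m$ we have $|e^{S(u)}|\leq|u|^ae^{-|u|/2}$.
It follows that $E$ decreases to $0$, and that the ray in \eqref{eq:contour} may be replaced by the segment $[0,\rho]$ followed by the curve.
Taking imaginary parts,
\[ \Gamma(a)h(t)=\int_0^{\pi/m}E\,d\phi,\qquad m\Gamma(a)\,th'(t)=\int_0^{\pi/m}E\,d\big(r(\phi)\sin\phi-a\phi\big). \]

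\emph{The derivative.}
Let $G(\phi):=r(\phi)\sin\phi-\rho\phi$, which is nonnegative by \eqref{eq:rphi}.
Then
\[ \Gamma(a)\big(mth'(t)-\Delta h(t)\big)=\int E\,dG=\int G\,d(-E)\geq0, \]
as the boundary terms vanish.
Since $\Delta/m=y/\sigma$, this is the first claim.

\emph{The upper bound.}
For $v\geq0$, let $D(v)$ be the value of $r^ae^{-r}/(\sqrt a\,\Gamma(a))$ at $r=a+\sqrt a\,v$.
Stirling's bounds give $\frac13\leq D(0)\leq\frac12$ for $a\geq\frac12$.
Also $-(\log D)'(v)=v/(1+v/\sqrt a)$, which lies in $[0,v]$ and is at least $1/3$ when $v\geq1$.
So $D$ is decreasing, and $\frac13e^{-v^2/2}\leq D(v)\leq e^{-v/3}$.
Since $E$ is decreasing,
\[ h(t)\leq\frac{\pi E(0)}{m\Gamma(a)}=\frac\pi\sigma D(y)e^{y/\sigma}\leq\frac\pi\sigma e^{-y/4}. \]

\emph{The lower bound.}
Let $\phi\leq\pi/(2m)$.
If $r=\rho+\lambda\Delta$ with $\lambda\geq1$, then $(r/\rho)^m\geq\lambda m\Delta/\rho\geq4\lambda$, so
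$F(r,\phi)\geq\Delta(-1-\lambda+8\lambda/\pi)>0$.
Thus $\rho\leq r(\phi)\leq a+2\Delta$.
Since $\cos(m\phi)\geq0$, we get $E(\phi)\geq r(\phi)^ae^{-r(\phi)}\geq\sqrt a\,\Gamma(a)D(2y)$.
Integrating over these $\phi$ gives $h(t)\geq\frac\pi{2\sigma}D(2y)\geq\frac1{2\sigma}e^{-2y^2}$.
\end{proof}

\subsection{An inequality for polynomials}

The following is a quantitative form of the Hardy space argument behind Krein's criterion for an indeterminate moment problem; see \cite{Akh65}.

\begin{lemma}\label{lem:krein}
For each $B>0$ there is $C_B$ such that, for all $0<\eps\leq1/4$ and all $Q\in\RR[x]$ with $Q(0)=0$,
\[ \max_{|z|\leq1}|Q(z)|^2\leq C_B\,e^{-2/\eps}\int_1^\infty Q(x)^2e^{-Bx^\eps}\frac{dx}x. \]
\end{lemma}

\begin{proof}
Write $Q(z)=zP(z)$ and $\Lambda:=e^{1/\eps}$.
For $v\in\overline\HH$, let
\[ F(v):=v\,P\big(\Lambda(1+v^2)\big)\exp\big(-2B(1-iv)^{1/2}\big). \]
Since $\Re(1-iv)^{1/2}\geq|1-iv|^{1/2}/\sqrt2$, this holomorphic function decays faster than any power of $|v|$.
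For real $v$ and $x=\Lambda(1+v^2)$, we have $x^\eps\leq2\sqrt2(1+v^2)^{1/4}$ and $v^2\leq|v|(1+v^2)$.
Therefore
\[ \int_\RR|F(v)|^2dv\leq\int_\RR P(x)^2e^{-Bx^\eps}|v|(1+v^2)\,dv=\Lambda^{-2}\int_\Lambda^\infty Q(x)^2e^{-Bx^\eps}\frac{dx}x. \]
Given $|z|\leq1$, the point $v_0:=i\sqrt{1-z/\Lambda}$ satisfies $\Lambda(1+v_0^2)=z$ and $|v_0-i|\leq1/2$.
Hence $|Q(z)|^2\leq|P(z)|^2\leq C_B|F(v_0)|^2$.
Cauchy's formula and Cauchy--Schwarz give $|F(v_0)|^2\leq(4\pi\Im v_0)^{-1}\int_\RR|F|^2$, which completes the proof.
\end{proof}

\subsection{Positivity of the moment functional}

\begin{proof}[Proof of Theorem~\ref{thm:high}(a)]
We may assume $T\neq0$, so that $X\neq0$ almost surely.
Rescale $T$ so that $V:=X/\tau$ satisfies
\[ \PP(|V|>1)\leq\tfrac1{10}\leq\PP(|V|\geq1). \]
By \eqref{eq:Z} and Lemma~\ref{lem:global}, on the half-disc $\{t\in\overline\HH:|t|\leq1\}$ we have
\begin{equation}\label{eq:halfdisc}
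|Z(t)-1|\leq\tfrac1{10}+\tfrac3{10}<\tfrac12,\qquad|tZ'(t)|\leq4/\sigma,\qquad|W(t)|\leq8/\sigma.
\end{equation}
Below, $Q$ denotes any real polynomial with $Q(0)=0$.

\emph{Step 1: a contour formula.}
For $k\geq1$, integrate $W(t)t^{-k-1}$ around $\{t\in\HH:\eps<|t|<1\}$ and take imaginary parts.
The Taylor coefficients of $W$ are real, and $\int_0^\pi\cos(n\phi)\,d\phi=0$ for integers $n\neq0$.
So the small semicircle contributes $-\pi b_k+O(\eps)$, and $\Im W$ vanishes to infinite order at $0$ along $\RR$.
Letting $\eps\to0$ and taking linear combinations,
\begin{equation}\label{eq:dispersion}
\pi L(Q)=\Re\int_0^\pi W(e^{i\phi})Q(e^{-i\phi})\,d\phi+\int_{-1}^1Q(1/t)\Im W(t)\,\frac{dt}t.
\end{equation}

\emph{Step 2: the weight on the real line.}
Let $H(s):=h(\tau s)$, which vanishes for $s\leq0$.
For real $t$, \eqref{eq:Z} gives
\[ \sgn(t)\Im Z(t)=\EE H(Vt),\qquad\sgn(t)\Im\big(tZ'(t)\big)=\EE\big[Vt\,H'(Vt)\big]. \]
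Also $\Im W=\alpha\Im(tZ')-\beta\Im Z$, where $\alpha:=\Re(1/Z)$ and $\beta:=\Re(tZ')/|Z|^2$.
By \eqref{eq:halfdisc}, $\frac23\leq\alpha\leq2$ and $|\beta|\leq16/\sigma$ on $[-1,1]$.
Substituting $s=Vt$, the last integral in \eqref{eq:dispersion} equals
\begin{equation}\label{eq:mixture}
\EE\int_0^{|V|}Q(V/s)\,w_V(s)\,\frac{ds}s,\qquad w_V(s):=\alpha(s/V)\,sH'(s)-\beta(s/V)H(s).
\end{equation}
Fubini's theorem applies because $V$ is bounded and $H,H'$ vanish to infinite order at $0$.

By Lemma~\ref{lem:global}, $|w_V(s)|\leq40/\sigma\leq1$ on the whole range of integration.
If moreover $s\leq1$, then \eqref{eq:steep} shows that $\tau s=t(y)$ for some $y$ with $100\leq y\leq100s^{-4/\sigma}$.
Lemma~\ref{lem:tail} then gives $sH'(s)\geq\frac{100}\sigma H(s)>0$, and therefore
\begin{equation}\label{eq:weight}
\sigma^{-2}\exp\big(-Bs^{-8/\sigma}\big)\leq\tfrac12sH'(s)\leq w_V(s)\leq3sH'(s),\qquad B:=2\cdot10^4.
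\end{equation}
So the part of \eqref{eq:mixture} with $s\leq1$ defines a positive measure $\nu$ on $\RR$:
\[ \int f\,d\nu:=\EE\int_0^{\min(1,|V|)}f(V/s)\,w_V(s)\,\frac{ds}s,\qquad\nu(\RR)\leq3H(1)\leq\frac{3\pi e^{-25}}\sigma\leq\frac1{4\sigma}. \]
Write $\|Q\|^2:=\int Q^2d\nu$.

\emph{Step 3: the error.}
Consider the random variable
\[ M(Q):=\One\{|V|\geq1\}\max_{|z|\leq|V|}|Q(z)|. \]
By \eqref{eq:halfdisc}, the semicircle term in \eqref{eq:dispersion} has modulus at most $\max_{|z|\leq1}|Q(z)|\leq10\,\EE M(Q)$.
For $1\leq s\leq|V|$, the Schwarz lemma gives $|Q(V/s)|\leq M(Q)/s$.
So the part of \eqref{eq:mixture} with $s>1$ has modulus at most $\EE M(Q)$, and
\begin{equation}\label{eq:error}
\Big|\pi L(Q)-\int Q\,d\nu\Big|\leq11\,\EE M(Q).
\end{equation}
On the event $|V|\geq1$, apply Lemma~\ref{lem:krein} to $z\mapsto Q(Vz)$, with $\eps=8/\sigma$ and $x=1/s$.
Using \eqref{eq:weight} and taking expectations,
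\begin{equation}\label{eq:absorb}
\EE M(Q)^2\leq\delta\|Q\|^2,\qquad\delta:=C_B\,\sigma^2e^{-\sigma/4}.
\end{equation}

\emph{Step 4: conclusion.}
Once $\sigma$ exceeds an absolute constant, we have $11\sqrt\delta\leq\frac12\sigma^{-1/2}$.
Apply \eqref{eq:error} to $Q^2$ and to $Q$, noting that $M(Q^2)=M(Q)^2$.
With \eqref{eq:absorb} and Cauchy--Schwarz, this gives
\[ \pi L(Q^2)\geq(1-11\delta)\|Q\|^2\geq\tfrac12\|Q\|^2,\qquad\pi|L(Q)|\leq\big(\nu(\RR)^{1/2}+11\sqrt\delta\big)\|Q\|\leq\sigma^{-1/2}\|Q\|. \]
Since $b_0=\sqrt a/\sigma\geq1/(\sqrt2\,\sigma)$, we obtain $L(Q)^2\leq\frac2{\pi\sigma}L(Q^2)\leq b_0L(Q^2)$.
Hence, for every real $\lambda$,
\[ L\big((\lambda+Q)^2\big)=b_0\lambda^2+2\lambda L(Q)+L(Q^2)\geq0. \]
Every real polynomial has the form $\lambda+Q$, so Hamburger's theorem gives \eqref{M}.
\end{proof}

\section{Counterexamples above the threshold: Proofs of Theorems~\ref{thm:high}(b,c) and~\ref{thm:stieltjes}(b)}

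Here we use the idea from \cite{JKM26} of approximately homogenizing a fixed polynomial, and keep track of the dependence on $p$.
Let $q$ be a polynomial on $\RR^d$ whose monomials have degrees at most $p$ and of the same parity as $p$.
For $N\geq d$, the expression
\begin{equation}\label{eq:homog}
Y=(\xi/a)^m\,q\big(\sqrt N\theta_1,\dots,\sqrt N\theta_d\big)
\end{equation}
is a form of degree $p$ in $g$, so it comes from a tensor.
The second factor does not depend on $p$.
As $N\to\infty$, it converges in law and in all moments to $q(g):=q(g_1,\dots,g_d)$.

Write $\kurt(V):=\EE V^4/(\EE V^2)^2$.
This is at least $1$, and is multiplicative over independent factors.
The radial factor has
\begin{equation}\label{eq:kurt}
\Big(1+\frac{2p}{N+2p}\Big)^p\leq\kurt(\xi^m)=\prod_{j=0}^{p-1}\Big(1+\frac{2p}{N+2j}\Big)\leq e^{2p^2/N}.
\end{equation}
If $Y$ is symmetric, then by \eqref{eq:bk} we have $\sI_4(T)<0$ exactly when $\kurt(Y)<3$.

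\begin{proof}[Proof of Theorem~\ref{thm:high}(b)]
If $q$ changes sign under some orthogonal transformation, then $Y$ in \eqref{eq:homog} is symmetric.
By \eqref{eq:kurt}, it suffices to find one odd cubic and one even quartic of this kind with $\kurt(q(g))<3$.
The cubic $q(x)=x-x^3/10$ of \cite{JKM26} works, since $\kappa_4(q(g))=-87/250$.

For the quartic, let $d=2n$, $A:=\frac12\sum_{i\leq n}g_i^2$, and $A':=\frac12\sum_{n<i\leq2n}g_i^2$.
Take
\[ q(g):=\frac{(A-A')(2n-A-A')}{n^2}=U(1-\eta^2),\qquad U:=\frac{A-A'}{A+A'},\quad\eta:=\frac{A+A'}n-1. \]
This changes sign when the two blocks of variables are exchanged.
The variables $U$ and $\eta$ are independent, and $(1+U)/2$ has the $\mathrm{Beta}(n/2,n/2)$ law, so $\kurt(U)=3-6/(n+3)$.
Since $\EE\eta^{2j}=O(n^{-j})$, we have $\Var((1-\eta^2)^2)=O(n^{-2})$, and so $\kurt(1-\eta^2)=1+O(n^{-2})$.
Thus $\kurt(q(g))<3$ for a large fixed $n$.
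\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}(c)]
First fix $\lambda>2/\log3$ and let $N=\lceil\lambda p^2\rceil$.
By \eqref{eq:kurt}, $\kurt(\xi^m)\leq e^{2/\lambda}<3$.
Polynomials are dense in $L^4$ of the Gaussian measure, so approximating the sign function gives odd polynomials $q_0$ with $\kurt(q_0(g_1))$ arbitrarily close to $1$.
Take $q=q_0(x_1)$ for odd $p$ and $q=q_0(x_1)q_0(x_2)$ for even $p$.
For a suitable fixed $q_0$, this gives $\sI_4(T)<0$ for all large $p$.

Now fix $\lambda<2/\log3$, let $p$ be large, and let $N\leq\lambda p^2$ and $T\neq0$ be arbitrary.
If $p$ is odd, then $Y$ is symmetric and $\kurt(Y)\geq\kurt(\xi^m)\geq3$ by \eqref{eq:kurt}, so $\sI_4(T)\geq0$.

Suppose $p$ is even.
After rescaling, $Y=VR$ with $V$ proportional to $X$, $R$ a positive multiple of $\xi^m$, and $\EE V^2=\EE R^2=1$.
Let $r_j:=\EE R^j$ and
\[ \ell_j:=\frac{r_{j-1}r_{j+1}}{r_j^2}=\prod_{i=0}^{m-1}\Big(1+\frac m{a+(j-1)m+i}\Big). \]
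For large $p$ we have $\ell_1\geq\ell_2\geq\ell_3\geq(1+\frac m{a+3m})^m\geq3^{1/4}$.
Also $r_1^2=1/\ell_1$, $r_1r_3=\ell_2$, and $r_4=\ell_1\ell_2^2\ell_3\geq3$.

Put $x:=(\EE V)^2\in[0,1]$ and $v:=\Var(V^2)$.
Cauchy--Schwarz applied to the covariance of $V$ and $V^2$ gives $\EE V\cdot\EE V^3\leq x+\sqrt{vx(1-x)}$.
Hence
\begin{align*}
\kappa_4(Y)&=r_4(1+v)-4\ell_2\,\EE V\cdot\EE V^3-3+\frac{12x}{\ell_1}-\frac{6x^2}{\ell_1^2}\\
&\geq r_4-3-4\ell_2x+\frac{12x}{\ell_1}-\frac{4x(1-x)}{\ell_1\ell_3}-\frac{6x^2}{\ell_1^2}\\
&\geq r_4-3+\beta x,\qquad\text{where }\beta:=\frac{12-6/\ell_3}{\ell_1}-4\ell_2.
\end{align*}
The first inequality minimizes over $v$, and the second uses $\ell_1\geq\ell_3$.
Since $r_4\geq3$, it remains to check that $r_4-3+\beta\geq0$.

If $\ell_3\geq4/3$, the inequality of arithmetic and geometric means gives
\[ r_4-3+\beta\geq\ell_2\big(2\sqrt{12\ell_3-6}-4\big)-3\geq\tfrac43(2\sqrt{10}-4)-3>0. \]
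If $\ell_3<4/3$, Bernoulli's inequality gives $a>3m^2-3m$, and so $\ell_1/\ell_3\leq\exp(3m^3/a^2)=1+O(1/m)$.
Then $\beta=(12\ell_3-6-4\ell_3^3)/\ell_3^2+O(1/m)$.
The numerator is concave in $\ell_3$ and exceeds $1/2$ at both ends of $[1,4/3]$, so $\beta>0$ for large $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stieltjes}(b)]
We must produce a zero of $Z$ in $\HH$.
Along any sequence with $N/p^2\to\infty$, the factor $(\xi/a)^m$ tends to $1$ in probability.
So, for fixed $q$, the variable $Y$ in \eqref{eq:homog} converges in law to $q(g)$.
It suffices to find, for each parity of $p$, a polynomial $q$ for which $Z$ eventually has a zero along every such sequence.
Write $Z_q(t):=\EE e^{tq(g)}$.

For odd $p$, take $q(x)=x-x^3/10$.
It has two nondegenerate critical points, with critical values $\pm v\neq0$.
Stationary phase gives $\sqrt s\,Z_q(is)=A\cos(|v|s-\pi/4)+o(1)$ with $A>0$, so $Z_q(is_0)<0$ for some $s_0>0$.
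Eventually $Z(is_0)<0$ as well.
Since $Z(is)$ is real and $Z(0)=1$, there is a zero on the positive imaginary axis.

For even $p$, take $q(x)=(x^2-1)^2$.
Stationary phase at $x=\pm1$ and $x=0$ gives, as $s\to\infty$ through multiples of $2\pi$,
\[ \sqrt s\,Z_q(is-\zeta)\to\frac{e^{i\pi/4}}{\sqrt{2e}}+\frac{e^{-i\pi/4}}2e^{-\zeta}, \]
locally uniformly on $\Re\zeta>0$.
The limit has a zero there, because $\sqrt{2/e}<1$.
By Hurwitz's theorem, $Z_q$ has a zero in the quadrant $\{\Re t<0<\Im t\}$.
Since $Y\geq0$, on this quadrant $Z(t)=\EE e^{tY}$, which converges locally uniformly to $Z_q(t)$.
A second application of Hurwitz's theorem gives a zero of $Z$.
\end{proof}

\end{document}
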